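# The Value of Randomized Stopping in Multinomial Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** An optimal procedure for selecting the most probable of $k$ multinomial alternatives may have to randomize its decision to stop. We ask how many trials this can save. We work in the slippage configuration, with procedures whose decisions depend only on the current unlabeled win counts. We prove that the saving in the expected number of trials is at most $C\sqrt k$ for an absolute constant $C$, whatever the slippage ratio, the required probability of correct selection $P^*$, and the feasible budget. This order is sharp. For fixed ratio and $P^*$, and budgets large enough to identify the best alternative with probability tending to one, the saving is asymptotic to $\gamma(P^*)\sqrt k$ as $k\to\infty$. The positive constant $\gamma(P^*)$ comes from the birthday problem and does not depend on the ratio.

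## 1. INTRODUCTION

Suppose that $k\ge2$ alternatives take part in independent trials, each with a single winner. Throughout, the win probabilities are in the slippage configuration with ratio $\theta>1$. The best alternative, whose identity is unknown, wins with probability $\theta/s$, and each of the others wins with probability $1/s$, where $s\equiv\theta+k-1$.

Let $\eta=(\eta_1,\dots,\eta_k)$ denote a vector of win counts. Its *shape* is the multiset of its entries. We write $X_n$ for the shape after $n$ trials, $|\xi|$ for the size (number of trials) of a shape $\xi$, and $1^n$ for the shape produced by $n$ different winners.

An *admissible procedure* with budget $b$ stops at shape $\xi$ with probability $\phi_\xi$, where $\phi_\xi=1$ if $|\xi|=b$. It then selects a leading alternative, with ties broken uniformly. The procedure is *deterministic* if every $\phi_\xi$ is 0 or 1.

Let $P^*\in(1/k,1)$ be the required probability of correct selection. The budget is *feasible* if conducting all $b$ trials meets this requirement. Let $\mathrm{LP}$ be the least expected number of trials among admissible procedures that meet it, and let $\mathrm{MIP}$ be the least among deterministic ones. Tollefson, Goldsman, Kleywegt, and Tovey (TGKT) (2014) compute these values by a linear program and a mixed-integer program. Our subject is

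$$\Delta\equiv\mathrm{MIP}-\mathrm{LP}.$$

In the two main examples of TGKT, which have $k=2$ and $k=3$, $\Delta$ is 0.008 and 0.002. They conclude empirically that the difference is negligible for large budgets. However, a single coin toss may decide whether a very long experiment takes place, so it is not evident that $\Delta$ is bounded even for fixed $k$.

We show that the worst-case value of $\Delta$ has order exactly $\sqrt k$. For fixed $\theta$ and $P^*$ and ample budgets, we also find its asymptotic constant as $k\to\infty$. The source of the square root is that a deterministic procedure must use the data as its coin, and unlabeled data contain no randomness until some alternative wins twice.

We review related work in §2 and develop a way to remove randomization in §3. The main results are in §4, and §5 concludes. The longer proofs are in the appendices.

## 2. LITERATURE REVIEW

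Bechhofer, Elmaghraby, and Morse (1959) give the single-stage procedure for this problem. Sequential procedures with deterministic stopping include those of Bechhofer, Kiefer, and Sobel (1968) and Ramey and Alam (1979). TGKT introduce randomized stopping and show by example that $\Delta$ can be positive. They give no general bound on it.

Lorden (1977) constructs nearly optimal sequential tests of finitely many hypotheses. His theory fixes the hypotheses and lets the sampling cost vanish, whereas our upper bound is uniform in all parameters.

Lagrangian and linear programming treatments of constrained stopping appear in Kennedy (1982) and Horiguchi (2001). It is standard that one constraint calls for randomization in at most one state. In our problem that state can be reached with high probability, so this fact alone does not control $\Delta$.

In nonatomic models, randomization can be removed at no cost (Dvoretzky, Wald, and Wolfowitz 1951; Feinberg and Piunovskiy 2002). Beiglböck, Nutz, and Stebegg (2019) use an initial piece of a Brownian path in place of a randomizing device. We also use early observations in this way, but our model is atomic, the procedure forgets the order of the outcomes, and waiting is costly. We know of no earlier result on the order of $\Delta$.

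We use three standard tools:

- the reduction to memoryless rules of Derman and Strauch (1966);
- the fact that a symmetric convex function is nondecreasing under majorization (Marshall, Olkin, and Arnold 2011);
- Harris's inequality, that two bounded nondecreasing functions of finitely many independent real random variables are nonnegatively correlated (Esary, Proschan, and Walkup 1967).

## 3. REMOVING THE RANDOMIZATION

The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute, except in Appendix C.

### 3.1. Procedures

Let $P_i$ be the law of the trials when $i$ is best, and let $P$ be the average of these laws. By symmetry, the shape process has the same law under $P$ and under each $P_i$.

At count vector $\eta$, define weights $w_i\equiv\theta^{\eta_i}$ and $W\equiv|w|\equiv\sum_iw_i$. The posterior probability that $i$ is best is $\pi_i\equiv w_i/W$. Let $w^{(i)}$ be $w$ with its $i$th entry multiplied by $\theta$. Under $P$, alternative $i$ wins the next trial with probability

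$$\frac{1+(\theta-1)\pi_i}{s}=\frac{|w^{(i)}|}{sW}.\tag{3.1}$$

Hence $(X_n)$ is a Markov chain, and

$$P(\text{the winner of trial }t+1\text{ has won before}\mid X_t)\le (t+\theta)/k.\tag{3.2}$$

Let $g(\xi)\equiv\max_i\pi_i$, and let $\nu(\xi)$ be the number of leaders. Then (3.1) gives

$$E[g(X_{n+1})\mid X_n=\xi]-g(\xi)=(\nu(\xi)-1)(\theta-1)g(\xi)/s\ge0.\tag{3.3}$$

By a *stopping time* we mean a possibly randomized stopping time $N\le b$ of $(X_n)$. We call it *deterministic* if it comes from a deterministic admissible procedure. Its probability of correct selection is $\mathrm{PCS}(N)=E[g(X_N)]$. By (3.3), stopping later never lowers PCS.

For any stopping time $N$, the admissible procedure

$$\phi_\xi=\frac{P(X_N=\xi)}{P(N\ge|\xi|,\ X_{|\xi|}=\xi)}\qquad(0/0\equiv1)\tag{3.4}$$

has the same terminal distribution, by induction on $|\xi|$. It therefore has the same PCS and expected number of trials.

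### 3.2. Regret

By linear programming duality, there is a $\lambda\ge0$ such that

$$\mathrm{LP}=\lambda P^*-\max_N\{\lambda\,\mathrm{PCS}(N)-E[N]\}.$$

Since $P^*>1/k$, we have $\mathrm{LP}>0$, and so $\lambda>0$. For $w\in[0,\infty)^k$, define

$$V_m(w)\equiv\max\sum_iw_i\big(\lambda P_i(\text{select }i)-E_i[\text{number of trials}]\big).$$

The maximum is over all sequential selection rules, admissible or not, that use at most $m$ trials. The function $V_m$ is symmetric, convex, positively homogeneous, and nondecreasing in $m$. Also, $\lambda\max_iw_i\le V_m(w)\le\lambda|w|$.

Put $v(\xi)\equiv V_{b-|\xi|}(\pi)$. Then $v=\lambda g$ on shapes of size $b$, and otherwise

$$v(\xi)=\max\{\lambda g(\xi),\ E[v(X_{n+1})\mid X_n=\xi]-1\}.$$

In particular, $\mathrm{LP}=\lambda P^*-v(0)$. The losses from stopping and from continuing at $\xi$ are

$$R(\xi)\equiv v(\xi)-\lambda g(\xi),\qquad Q(\xi)\equiv v(\xi)+1-E[v(X_{n+1})\mid X_n=\xi].$$

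Both are nonnegative and at least one is zero. By (3.3), $Q\le1$. The process

$$Z_n\equiv v(X_n)-v(0)-n+\sum_{t<n}Q(X_t)\tag{3.5}$$

is a martingale. Thus the *regret* of $N$ satisfies

$$r(N)\equiv E\Big[R(X_N)+\sum_{t<N}Q(X_t)\Big]=v(0)-\lambda\,\mathrm{PCS}(N)+E[N],\tag{3.6}$$

and consequently

$$E[N]-\mathrm{LP}=r(N)+\lambda(\mathrm{PCS}(N)-P^*).\tag{3.7}$$

### 3.3. Rounding

Define $\alpha_n\equiv\max_\xi P(X_n=\xi)$ and $A(M)\equiv\sum_{n\ge M}\alpha_n$.

**Theorem 3.1.** *Let $N^-\le N^+$ be stopping times such that $N^+$ is deterministic and $\mathrm{PCS}(N^-)\le P^*\le\mathrm{PCS}(N^+)$. For every integer $M\ge0$,*

$$\Delta\le\max\{r(N^-),r(N^+)\}+E\big[(\min\{N^+,M\}-N^-)^+\big]+A(M).\tag{3.8}$$

*Proof.* Use an independent coin to mix $N^-$ and $N^+$ into a stopping time $N$ with $\mathrm{PCS}(N)=P^*$. By (3.7), $E[N]-\mathrm{LP}$ is at most the first term of (3.8).

Replace $N$ by $\max\{N,\min\{N^+,M\}\}$. This costs at most the second term and does not lower PCS. The new time agrees with $N^+$ before trial $M$. Hence (3.4) turns it into a procedure that is deterministic on shapes of size less than $M$.

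Now treat $n=M,\dots,b-1$ in turn. With the other stopping probabilities fixed, $E[N]$ and PCS are affine in $(\phi_\xi)_{|\xi|=n}$. Minimize $E[N]$ over this cube subject to $\mathrm{PCS}\ge P^*$. An extreme optimal point has at most one fractional coordinate.

If there is one, say at $\xi$, postpone every stop at $\xi$ by one trial and apply (3.4) again. This costs at most $\alpha_n$ and does not lower PCS. The procedure is now deterministic through size $n$, so at the end it is deterministic everywhere. ∎

The following estimates are proved in Appendix A. Put

$$M_*\equiv\big\lfloor\min\{k^{2/3},\max\{\sqrt k,\ k/\theta\}\}\big\rfloor.$$

**Lemma 3.1.** *Let $\theta\le3k$.*

*(a) $\alpha_n\le C_k(n+1)^{-(k-1)/2}$, where $C_k$ depends only on $k$.*

*(b) If $k\ge11$, then $\alpha_n\le C\sqrt k/(n+1)$ for $n<k$, and $A(M)\le C(k/M)^{3/2}+C$ for $M\ge1$.*

*(c) If $k\ge11$, then $A(M_*)\le C\sqrt k$.*

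## 4. RESULTS

Our first result, proved in Appendix B, holds uniformly in the problem parameters.

**Theorem 4.1.** *There is an absolute constant $C$ such that, in the slippage configuration, $\Delta\le C\sqrt k$ for all $k\ge2$, $\theta>1$, $P^*\in(1/k,1)$, and feasible $b$.*

Let $q(y)\equiv\sqrt{-2\log(1-y)}$. This is the limiting quantile function of the time of the first repeated winner, measured in units of $\sqrt k$. Define

$$f(u)\equiv\int_0^uq(y)\,dy+(1-P^*-u)\,q(u+P^*),\qquad\gamma(P^*)\equiv\min_{0\le u\le1-P^*}f(u).$$

The second term of $f$ is taken to be zero at $u=1-P^*$. The function $f$ is continuous and positive, so $\gamma(P^*)>0$. Also put

$$h\equiv\theta\log\theta-\theta+1,\qquad T\equiv (k\log k)/h.$$

The next result is proved in Appendix C.

**Theorem 4.2.** *Fix $\theta>1$ and $P^*\in(0,1)$, and let $k\to\infty$ in the slippage configuration. Suppose that the budgets $b=b_k$ satisfy $E[g(X_b)]\to1$. This holds, for example, if $b\ge(1+\delta)T$ for a fixed $\delta>0$. Then*

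$$\mathrm{LP}\sim P^*T\qquad\text{and}\qquad\Delta\sim\gamma(P^*)\sqrt k.$$

For each fixed $k$ and $\theta$, we have $\Delta\to1$ as $P^*\downarrow1/k$, because a deterministic procedure must conduct one trial. Combining this with the two theorems gives the worst-case order.

**Corollary 4.1.** *For all $k\ge2$, $\ c\sqrt k\le\sup\Delta\le C\sqrt k$, where the supremum is over $\theta$, $P^*$, and feasible $b$.*

The upper bound in Theorem 4.2 is obtained by rounding the following procedure. Its first two steps imitate a coin that abandons the experiment with probability about $1-P^*$.

**Procedure $\mathcal M_{\rm B}(x,t)$:**

1. Stop if some alternative wins twice within the first $x\sqrt k$ trials.
2. Stop after trial $t$ if the first $t$ winners are all different.
3. Otherwise, stop at the first shape $\xi$ with $|\xi|\ge\lfloor k^{0.4}\rfloor$ and $R(\xi)=0$.

**Example.** Suppose that $P^*\ge0.6$, and write $x=q(u)$ and $z=q(u+P^*)$. Then $f'(u)=x-z+1/z$. Since $P^*=\int_x^zye^{-y^2/2}dy\le(z-x)/\sqrt e$, we have $z-x>0.98$. Also, $1/z\le1/q(0.6)<0.74$. Hence $f$ is decreasing, and

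$$\gamma(P^*)=\int_0^{1-P^*}\sqrt{-2\log(1-y)}\,dy.$$

In particular, $\gamma(0.75)\approx0.123$ and $\gamma(0.9)\approx0.030$.

## 5. CONCLUSIONS

For admissible procedures in the slippage configuration, randomized stopping saves order $\sqrt k$ trials in the worst case. With a fixed number of alternatives, the saving stays bounded however long the experiment is, which supports the observation of TGKT. With many alternatives, a large budget does not make it disappear, although in Theorem 4.2 it is a vanishing fraction of the total.

We have not computed the constant in Theorem 4.1, and we do not know whether that theorem extends to arbitrary win probability vectors.

## A. APPENDIX: PROOF OF LEMMA 3.1

Write $\mathrm{Po}(\mu,j)\equiv e^{-\mu}\mu^j/j!$. Stirling's bounds give, for $n\ge1$,

$$\mathrm{Po}(n,n)\ge\frac1{e\sqrt n},\qquad \omega(\mu)\equiv\max_j\mathrm{Po}(\mu,j)\le\min\{\mu^{-1/2},\ e^{-\min\{\mu,1\}}\}.$$

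Multinomial counts are independent Poisson counts conditioned on their sum. So with cell probabilities $p_i$, every count vector has probability at most

$$e\sqrt n\prod_i(np_i)^{-1/2}.\tag{A.1}$$

Part (a) follows, since $p_i\ge1/(4k)$ and a shape has at most $k!$ orderings.

**Equal probabilities:** Let $K=k-1\ge10$. Let $\beta_n$ be the largest probability of a shape for $n$ trials among $K$ equally likely alternatives, and put $q_j=\mathrm{Po}(n/K,j)$. The shape in which $f_j$ alternatives have count $j$ has probability

$$\frac{\prod_j\mathrm{Po}(Kq_j,f_j)}{\mathrm{Po}(K,K)\,\mathrm{Po}(n,n)}\le e^2\sqrt{nK}\prod_j\omega(Kq_j).$$

For $1\le n\le K$, keep the factors with $j\le2$, or those with $j\le3$. For these indices $Kq_j\ge cn^j/K^{j-1}$, so

$$\beta_n\le C\min\{\sqrt K/n,\ K^{3/2}n^{-5/2}\}.\tag{A.2}$$

Larger $n$ fall into three ranges.

- If $K<n\le K^{3/2}$, the eight indices starting at $\lfloor n/K\rfloor$ have $q_j\ge cK^{-1/4}$. Thus $\beta_n\le CK^{-7/4}$.
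- If $K^{3/2}<n\le K^5$, every $q_j\le K^{-1/4}$, so $\min\{Kq_j,1\}\ge K^{1/4}q_j$. Thus $\beta_n\le e^2K^3\exp(-K^{1/4})$.
- If $n>K^5$, then (A.1) gives $\beta_n\le e\sqrt n\,(K^3/n)^{K/2}\le en^{-3/2}$.

Together these give $\sum_{n>K}\beta_n\le C$.

**Part (b):** Let $U_n$ be the total number of wins by inferior alternatives. It is binomial with success probability $K/s\ge1/5$, so $P(U_n<n/10)\le e^{-n/50}$. Given $U_n$, the full shape determines the shape of the inferior alternatives. Hence $\alpha_n\le E[\beta_{U_n}]$, and (A.2) gives the first claim.

The walk $(U_n)$ spends an expected time of at most 5 at each value. Therefore $A(M)\le5\sum_{j\ge M/10}\beta_j+C$, which gives the second claim.

**Part (c):** By (b), we need only consider $\theta>k^{1/3}$ and the terms with $M_*\le n\le k^{2/3}$. Here $M_*\ge k/(2\theta)$.

Some inferior alternative has at least four wins with probability at most $n^4/k^3\le k^{-1/3}$. Outside that event, $X_n=\xi$ forces the count of the best alternative into $\{0,1,2,3,\max\xi\}$. Each value of this binomial count has probability at most $C\sqrt{k/(n\theta)}$. Conditioning on it gives

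$$\alpha_n\le C\frac{\sqrt k}{n}\sqrt{\frac{k}{n\theta}}+k^{-1/3}+e^{-n/50}.$$

The sum over the stated range is at most $C\sqrt k$. ∎

## B. APPENDIX: PROOF OF THEOREM 4.1

List the shapes of size less than $b$ at which $R=Q=0$ as $\zeta_1,\dots,\zeta_l$, in order of nondecreasing size. Let $N^{(i)}$ stop at the first shape outside $\{\zeta_1,\dots,\zeta_i\}$ with $R=0$. These times are deterministic, are nondecreasing in $i$, and have zero regret.

By (3.7), an optimal randomized time has zero regret and PCS equal to $P^*$. It therefore lies between $N^{(0)}$ and $N^{(l)}$. If $l=0$, then $\Delta=0$. Otherwise, some pair $N^-=N^{(i-1)}$, $N^+=N^{(i)}$ satisfies the hypotheses of Theorem 3.1.

Throughout this appendix, put

$$\xi=\zeta_i,\qquad n=|\xi|,\qquad m=b-n,\qquad a=P(X_n=\xi).$$

Label the alternatives in decreasing order of their counts at $\xi$. Started at $\xi$, the rule $N^+$ runs until the next shape with $R=0$. Let $H$ be its expected number of further trials. By (3.7), $E[N^-]\le\mathrm{LP}$, so

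$$\Delta\le E[N^+]-E[N^-]\le aH.\tag{B.1}$$

The *gain* $G$ of any continuation from $\xi$ is its conditional probability of correct selection minus $g(\xi)$. If it uses $\tau\le m$ trials, then $R(\xi)=0$ implies

$$\lambda G\le E[\tau].\tag{B.2}$$

The continuation of $N^+$ is optimal, so its gain $G^+$ satisfies $\lambda G^+=H$.

We prove three lemmas and then the theorem.

**Lemma B.1.** *If $\theta\ge3k$, then $\Delta\le12$.*

*Proof.* For $j\ne1$, let $d_j=\eta_1-\eta_j$. Let $O_j$ be the event that $j$ strictly overtakes 1 within the next $m$ trials. We may break final ties in favor of 1 without changing the gain. Therefore

$$G^+\le\Gamma\equiv\sum_{j\ne1}\pi_jP_j(O_j).$$

Consider the following continuation. Conduct one trial, and stop if 1 wins. If $j\ne1$ wins, go on until $j$ overtakes 1, or $j$ has won no more than half of the new trials, or the budget ends. Select $j$ if it has overtaken 1, and select 1 otherwise.

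At the moment of overtaking, the posterior odds of $j$ against 1 equal $\theta$. The gain is thus $(1-1/\theta)\sum_{j\ne1}\pi_jP_j(\text{select }j)$.

Let $F_j$ be the event that $j$ wins more than half of the first $t$ new trials for every $1\le t\le m$. By gambler's ruin, $P_j(F_j)\ge2\theta/s-1\ge1/2$. Both $O_j$ and $F_j$ are increasing when outcomes are ordered as $1<\text{other}<j$. Harris's inequality gives $P_j(\text{select }j)\ge P_j(O_j)/2$, so the gain is at least $\Gamma/3$.

Under $P_i$, a first winner other than $i$ leads to at most 2 further trials on average. A first winner $i\ne1$ leads to at most $2d_i$, because $(\theta-1)/s\ge1/2$. Hence

$$E[\tau]\le3+2\sum_{i\ne1}d_i\theta^{-d_i}\le3+2k/\theta\le4.$$

By (B.2), $H\le\lambda\Gamma\le12$. Now apply (B.1). ∎

**Lemma B.2.** *If $k\in\{2,3\}$ and $\theta\le3k$, then $\Delta\le C$.*

*Proof.* Put $\varepsilon=\log\theta$, $d=\eta_1-\eta_2$, and $\ell=\min\{d+1,1/\varepsilon\}$. By (B.1), it suffices to show that $a\le C\ell^{1-k}$ and $H\le C\ell^{k-1}$.

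**The bound on $a$:** This is trivial if $\ell\le2$, and it follows from Lemma 3.1(a) if $n\ge\ell^2$. Otherwise, $d\ge\ell/2$, $n\ge2$, and $n\varepsilon^2\le1$.

For $X_n$ to equal $\xi$, one of the two halves of the trials must create a difference of at least $d/2$ between two alternatives. A second-moment bound shows that this has probability at most $C(n+n^2\varepsilon^2)/d^2\le Cn/\ell^2$. Given that half, the other half must produce one of at most $k!$ count vectors. By (A.1), $a\le Cn^{(3-k)/2}/\ell^2\le C\ell^{1-k}$.

**The bound on $H$ for $k=2$:** The nonnegative convex function $V_m(y,1-y)-\lambda y$ vanishes at $y=g(\xi)$ and at $y=1$, and hence in between. Since $V_m$ is nondecreasing in $m$, every later shape with lead $d+1$ has $R=0$.

The lead is a Markov chain. By the gambler's ruin formula, its expected passage time from 0 to $j$ is $\sigma_j=j\tanh(j\varepsilon/2)/\tanh(\varepsilon/2)$. Using $(y\tanh y)'\le2\tanh y$ for $y\ge0$, we get

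$$H\le\sigma_{d+1}-\sigma_d\le\frac{2\tanh((d+1)\varepsilon/2)}{\tanh(\varepsilon/2)}\le C\ell.$$

**The bound on $H$ for $k=3$:** Let $S_t$ be the wins of 2 minus the wins of 1 in the first $t$ new trials. Put $\psi(y)=(1-\theta^{-y})^+$. Stopping at $\tau$ and selecting whichever of 1 and 2 is ahead gives gain $\pi_2E_2[\psi(S_\tau-d)]$.

Suppose first that $\ell=d+1$. If $m<\ell^2$, then $H\le\ell^2$. Otherwise, take $\tau=\ell^2$. We have $\pi_2\ge1/(3e)$ and $\psi(d+1)\ge\varepsilon\ell/2$. Also, $P_2(S_\tau\ge2d+1)\ge c$, by comparison with the symmetric walk, the central limit theorem, and $\ell^2\ge2d+1$. Thus (B.2) gives $\lambda\varepsilon\le C\ell$.

Each posterior probability is a martingale with increments at most $C\varepsilon$ in absolute value, so $G^+\le C\varepsilon\sqrt H$. Hence $H=\lambda G^+\le C\ell\sqrt H$, as required.

Now suppose that $\ell=1/\varepsilon$, and let $L=\lceil\ell\rceil$. The gain $G^+$ is at most that of using all $m$ trials. The latter is at most the sum of the pairwise gains of 2 and of 3 against 1. Therefore

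$$G^+\le2\pi_2E_2[\psi(S_m-d)].$$

Let $\tau$ be the first time that $S$ hits $-L$ or $d+L$, capped at $m$. The increasing event $F=\{S_t>-L\text{ for all }t\le m\}$ has $P_2(F)\ge1-\theta^{-L}\ge1-1/e$. On $F$, we have $\psi(S_\tau-d)\ge(1-1/e)\psi(S_m-d)$. By Harris's inequality, this continuation has gain at least $cG^+$.

The drift of $S$ gives $E_1[\tau]\le Ls/(\theta-1)\le C\ell^2$. Under $P_2$ and $P_3$, gambler's ruin gives a mean of at most $C(d+2L)^2$. Since $\pi_2+\pi_3\le2e^{-d/\ell}$, we get $E[\tau]\le C\ell^2$. Then (B.2) gives $H\le C\ell^2$. ∎

The next lemma lets us move a stop from $\xi$ to a later shape at small regret.

**Lemma B.3.** *Let $k$ exceed a sufficiently large absolute constant, let $\theta\le\sqrt k$, and put $M=M_*$. Suppose that $n<M$, that $m\ge\sqrt k$, and that $\xi$ has no count above 2 and $D\le M^2/k$ counts equal to 2. Let $\xi_t$ be obtained from $\xi$ by adding $t-n$ first-time winners. Then*

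$$R(\xi_t)\le Ct\qquad\text{for }n\le t\le\min\{M,b\}.$$

*Proof.* Since $M\theta\le k$ and $D\theta^2\le k$, the total weight at these shapes lies between $k$ and $3k$. Also, $k\le s\le2k$. Let $y=2$ if $D\ge1$, and $y=1$ otherwise. We first show that

$$\lambda\theta^y(\theta-1)\max\{D,1\}\le Ck^2.\tag{B.3}$$

If $D\ge2$, apply (B.2) and (3.3) to one further trial.

If $D=0$, use three further trials. By (3.2), the first two have new winners with probability at least $1/2$. In that case the third gains at least $c\theta(\theta-1)/k^2$.

If $D=1$, use $\lfloor\sqrt k\rfloor$ further trials. For $\sqrt k/2\le j<\lfloor\sqrt k\rfloor$, let $B_j$ be the event that after $j$ of them the largest count is 2 and is shared. Under $P_1$, alternative 1 wins none of these $j$ trials with probability at least $1/4$. Given this, some other alternative wins two of them with probability at least $c$. Some count reaches 3 with conditional probability at most $C(nj^2+j^3)/k^2\le Ck^{-1/3}$. Thus $P_1(B_j)\ge c$.

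Alternative 1 is a leader on $B_j$, so $E[g(X_{n+j});B_j]=\pi_1P_1(B_j)\ge c\theta^2/k$. Summing (3.3) over $j$ gives a gain of at least $c\sqrt k\,\theta^2(\theta-1)/k^2$. By (B.2), this completes the proof of (B.3).

Now fix $n\le t<\min\{M,b\}$ and write $V=V_{b-t-1}$. Let $w$ be the weights at $\xi_t$, with sum $W$. Choose an alternative $o$ without wins, and put $w'=w^{(o)}$. Let $z$ agree with $w'$ on the $D$ alternatives with two wins and vanish elsewhere. Define

$$e_i=(\theta-1)(w_i-1)=|w^{(i)}|-|w'|,\qquad\kappa_i=e_i/|w'-z|.$$

We claim that $w^{(i)}$ majorizes $w'+\kappa_i(w'-z)$. If $w_i=1$, the two vectors are permutations of each other. Otherwise, the pair $(\theta w_i,1)$ majorizes $(w_i,\theta+e_i)$. So $w^{(i)}$ majorizes the vector obtained from $w'$ by adding $e_i$ to coordinate $o$. That coordinate is a largest one of $w'-z$. Spreading the added mass over the support of $w'-z$ therefore moves down in the majorization order, which proves the claim.

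By the claim and the subadditivity of $V$,

$$V(w^{(i)})\ge(1+\kappa_i)V(w')-\kappa_i\lambda D\theta^2\ge|w^{(i)}|\,v(\xi_{t+1})-\kappa_i\lambda D\theta^2.$$

Moreover, $\sum_i|w^{(i)}|=sW$ and $\sum_i\kappa_i\le(\theta-1)(W-k)/(k-D)\le4(\theta-1)$. By (3.1) and (B.3),

$$v(\xi_t)+1\ge\frac1{sW}\sum_iV(w^{(i)})\ge v(\xi_{t+1})-C.$$

Finally, $\lambda(g(\xi_t)-g(\xi_{t+1}))\le\lambda\theta^y(\theta-1)/k^2\le C$. Hence $R(\xi_{t+1})\le R(\xi_t)+C$. Since $R(\xi_n)=0$, the lemma follows. ∎

**Proof of Theorem 4.1.** By Lemmas B.1 and B.2, we may assume that $k\ge4$ and $\theta\le3k$. If $k$ is bounded, or if $\theta\ge\sqrt k$, then Lemma 3.1 gives $A(0)\le C\sqrt k$. In these cases, Theorem 3.1 with $M=0$ suffices.

So let $k$ be large and $\theta\le\sqrt k$, and put $M=M_*$. By (B.1), we may assume that $m\ge\sqrt k$. Theorem 3.1 and Lemma 3.1(c) give

$$\Delta\le a(M-n)^++C\sqrt k.\tag{B.4}$$

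We may thus also assume that $n<M$.

Suppose that $\xi$ has $f_j\ge1$ counts equal to some $j\ge2$, and let $p_i$ be the slippage probabilities. Choose an alternative with count $j$ and the trials that it wins. The remaining trials must have a prescribed shape, so Lemma 3.1(b) gives

$$f_ja\le\binom nj\sum_ip_i^j\,\alpha_{n-j}\le C\frac{\sqrt k}n\sum_i(np_i)^j.$$

For $j\ge3$, the last sum is at most $2(n/M)^3$. For $j=2$, it is at most $2n^2/k$. Hence $a\le C\sqrt k/M$ if $\xi$ has a count above 2 or if $f_2>M^2/k$. In those cases (B.4) finishes the proof.

In the remaining case, Lemma B.3 applies. Put $M'=\min\{M,b\}$. For $n\le t\le M'$, let $N_t$ follow $N^+$ but also stop at $\xi_t$. Then $N_t$ is deterministic, $N_n=N^-$, and

$$r(N_t)\le\alpha_tR(\xi_t)\le C\sqrt k.$$

If $\mathrm{PCS}(N_{M'})\le P^*$, apply Theorem 3.1 to $(N_{M'},N^+)$. The middle term of (3.8) is zero, so $\Delta\le C\sqrt k$.

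Otherwise, some $t<M'$ has $\mathrm{PCS}(N_t)\le P^*\le\mathrm{PCS}(N_{t+1})$. Apply Theorem 3.1 to $(\min\{N_t,N_{t+1}\},N_{t+1})$. Both regrets are at most $C\sqrt k$. The two times differ only if $X_t=\xi_t$, and they differ by at most one if also $X_{t+1}=\xi_{t+1}$. By (3.2), the middle term of (3.8) is at most

$$1+M\alpha_t(t+\theta)/k\le2+CM/\sqrt k\le C\sqrt k.$$

This completes the proof. ∎

## C. APPENDIX: PROOF OF THEOREM 4.2

Assume the hypotheses of the theorem. Here $k$ is large, and constants may depend on the quantities held fixed. Put

$$n_0=\lfloor k^{0.4}\rfloor,\qquad n_1=\lfloor c_1k\log k\rfloor,\qquad c_1=\min\{\theta^{-101},1/(2h)\}.$$

**Lemma C.1.** *We have $\mathrm{LP}\sim P^*T$, $\lambda\sim T$, and eventually $b>n_1$. Every sequence of stopping times with $r(N)=o(T)$ satisfies*

$$\mathrm{PCS}(N)=P(N>n_1)+o(1).\tag{C.1}$$

*Proof.* Fix $\delta\in(0,1/2)$ and let $n=\lceil(1+\delta)T\rceil$. Choose $\theta'<\theta$ with $(1+\delta)(\theta'\log\theta-\theta+1)>h$. In $n$ trials, the best alternative has more than $\theta'n/k$ wins with probability tending to one. Each other alternative reaches that count with probability at most $\theta^{-\theta'n/k}e^{(\theta-1)n/k}=o(1/k)$. So $E[g(X_n)]\to1$. This also proves the sufficient condition on $b$ stated in the theorem.

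After $t$ trials, the likelihood ratio of $P_i$ against equal win probabilities is $\Lambda_i=\theta^{\eta_i}(k/s)^t$. Under $P_i$, the increments of $\log\Lambda_i$ have mean $(h+o(1))/k$ and variance $O(1/k)$. By Kolmogorov's inequality, with probability tending to one, $\Lambda_i\le k^{1-\delta/2}$ up to time $(1-\delta)T$.

For any stopping time, a change of measure gives

$$\frac1k\sum_iP_i(\text{select }i\text{ with }\Lambda_i\le k^{1-\delta/2})\le k^{-\delta/2}.$$

Therefore, uniformly in $N$,

$$\mathrm{PCS}(N)\le P(N>(1-\delta)T)+o(1).\tag{C.2}$$

It follows that $b>n_1$ eventually and that $\mathrm{LP}\ge(P^*-o(1))T$. Conversely, conduct $\min\{b,n\}$ trials with a suitable probability $P^*+o(1)$, and none otherwise. Since $\delta$ is arbitrary, $\mathrm{LP}\sim P^*T$.

The number $v(0)=\lambda P^*-\mathrm{LP}$ is at least 0 and at least $\lambda(1-o(1))-n$. These two bounds give $\lambda\sim T$ and $v(0)=o(T)$.

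If $r(N)=o(T)$, then (3.6) now gives $E[N]=T\,\mathrm{PCS}(N)+o(T)$. By (C.2),

$$E[N]\ge n_1P(N>n_1)+((1-\delta)T-n_1)\,\mathrm{PCS}(N)-o(T).$$

Letting $\delta\downarrow0$ yields $P(N>n_1)\le\mathrm{PCS}(N)+o(1)$. The reverse inequality follows from (C.2). ∎

**Lemma C.2.** *We have $v(0)=o(\sqrt k)$ and*

$$E\Big[\max_{t\le n}Z_t^2\Big]\le nk^{0.05}\qquad(n\le n_1).\tag{C.3}$$

*Moreover, on an event $\mathcal G$ whose probability tends to one,*

$$R(X_n)\ge(1-2k^{-0.1})\,n\qquad(n_0\le n\le n_1).\tag{C.4}$$

*Proof.* By a Chernoff bound, selecting the leader of $m_0$ fresh trials errs with probability at most $k(1-(\sqrt\theta-1)^2/s)^{m_0}$. This is at most $k^{-2}$ for some $m_0=O(k\log k)$.

Truncating a rule at $m_0$ trials and selecting that leader shows that $0\le V_m-V_{m_0}\le\lambda k^{-2}\le1$ on probability vectors, for all $m\ge m_0$. For $m\le m_0$, the function $V_m$ is a maximum of linear forms with coefficients $O(k\log k)$. Hence, for every $m$,

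$$|V_m(\pi)-V_m(\pi')|\le Ck\log k\,\|\pi-\pi'\|_1+1.$$

Let $Y$ be the largest count after $n_1$ trials. Up to that time, $g\le\theta^Y/k$, and one trial moves the posterior by at most $2\theta g$ in $\ell_1$ norm. So the increments of $Z$ are at most $C\theta^Y\log k$ in absolute value. Also,

$$E[\theta^{100Y}]\le k\exp(n_1\theta^{101}/k)\le k^2.$$

Thus $E[\theta^{2Y}]\le k^{0.04}$, and Doob's inequality gives (C.3).

Let $\mathcal G$ be the event that the following all hold:

- $X_{n_0}=1^{n_0}$;
- $\lambda g(X_n)\le k^{0.1}$ for all $n\le n_1$;
- $\max_{t\le n}|Z_t|\le k^{-0.1}n$ for all $n_0\le n\le n_1$.

Each has probability tending to one. For the first, use (3.2). For the second, use the moment bound on $\theta^Y$. For the third, apply (C.3) over dyadic ranges of $n$.

Let $N^*$ be an optimal randomized time. It has zero regret, so $P(N^*>n_1)\to P^*$ by (C.1). With positive probability it therefore continues through $1^0,\dots,1^{n_0-1}$. It follows that $Q$ vanishes at all these shapes.

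We now argue by induction on $\mathcal G$. Suppose that $n_0\le n\le n_1$ and $Q(X_t)=0$ for all $t<n$. Then (3.5) gives $R(X_n)\ge n-k^{-0.1}n-k^{0.1}$. This implies (C.4) at $n$, and hence $Q(X_n)=0$.

Finally, $P(N^*\le n_1)\to1-P^*>0$, so $\mathcal G\cap\{N^*\le n_1\}$ has positive probability. On this event, $R(X_{N^*})=0$ forces $N^*<n_0$. Then (3.5) gives $v(0)\le k^{0.1}+k^{0.3}$. ∎

**Proof of Theorem 4.2.** Let $\rho$ be the first trial with a repeated winner. By (3.1), the probability of a repeat from $1^t$ is $(1+o(1))t/k$. Hence $P(\rho>y\sqrt k)\to e^{-y^2/2}$, uniformly in $y\ge0$.

**Lower bound:** Let $N$ be an optimal deterministic time. By Theorem 4.1 and (3.7), $r(N)\le\Delta=O(\sqrt k)$ and $\mathrm{PCS}(N)\to P^*$. By (C.1), $P(N\le n_1)\to1-P^*$. By (C.4),

$$\Delta\ge r(N)\ge(1-o(1))\,E[N;\ \mathcal G,\ N\le n_1]-n_0.\tag{C.5}$$

Let $t_0$ be the least $t$ for which the procedure stops at $1^t$, with $t_0=\infty$ if there is none. Since the procedure is deterministic, $N=t_0$ on $\{\rho>t_0\}$, and $N\ge\rho$ otherwise.

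Pass to a subsequence along which $\Delta/\sqrt k$ tends to its lower limit and $t_0/\sqrt k\to z\in[0,\infty]$. The event $B=\mathcal G\cap\{N\le n_1,\ \rho\le t_0\}$ has limiting probability

$$u=1-P^*-e^{-z^2/2}\in[0,1-P^*].$$

By Fatou's lemma,

$$\liminf\frac{E[\rho;B]}{\sqrt k}\ge\int_0^\infty\big(u-1+e^{-y^2/2}\big)^+dy=\int_0^uq(y)\,dy.$$

If $z<\infty$, the event $\{\rho>t_0\}$ contributes a further $ze^{-z^2/2}=(1-P^*-u)\,q(u+P^*)$ to the expectation in (C.5), after division by $\sqrt k$. If $z=\infty$, this term of $f(u)$ is zero. In both cases,

$$\liminf\Delta/\sqrt k\ge f(u)\ge\gamma(P^*).$$

**Upper bound:** Fix $u\in[0,1-P^*)$. Put $x=q(u)$ and $z=q(u+P^*)$, and fix $0<\delta<z-x$. For integers $t$ with $|t/\sqrt k-z|\le\delta$, let $N_t$ be the stopping time of Procedure $\mathcal M_{\rm B}(x,t)$. These times are deterministic, and $N_t\le N_{t+1}$.

The terms $Q$ contribute at most $n_0$ to $r(N_t)$. The term $R$ vanishes unless the procedure stops by step 1 or step 2. In those cases, (3.5) gives $R(X_{N_t})\le v(0)+N_t+\max_{j\le t}|Z_j|$. By Lemma C.2, uniformly in $t$,

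$$r(N_t)\le E[\rho;\ \rho\le x\sqrt k]+tP(\rho>t)+o(\sqrt k)\le(f(u)+\delta+o(1))\sqrt k.$$

The last step uses the fact that $ye^{-y^2/2}$ is 1-Lipschitz.

On $\mathcal G$, we have $N_t>n_1$ exactly when $x\sqrt k<\rho\le t$. Also, $e^{-x^2/2}-e^{-z^2/2}=P^*$. By (C.1), $\mathrm{PCS}(N_t)$ is eventually below $P^*$ at the smallest allowed $t$ and above $P^*$ at the largest. Some consecutive pair $(N_t,N_{t+1})$ therefore satisfies the hypotheses of Theorem 3.1.

Take $M=\lceil k^{3/4}\rceil$. The two times differ by more than one only if $\rho=t+1$. So the middle term of (3.8) is at most $1+M(t+\theta)/k=O(k^{1/4})$. By Lemma 3.1(b), $A(M)=O(k^{3/8})$. Hence

$$\limsup\Delta/\sqrt k\le f(u)+\delta.$$

Let $\delta\downarrow0$ and take the infimum over $u$. Since $f$ is continuous, this infimum is $\gamma(P^*)$. ∎

## REFERENCES

Bechhofer, R. E., Elmaghraby, S., and Morse, N. (1959). A Single-Sample Multiple-Decision Procedure for Selecting the Multinomial Event Which Has the Highest Probability, *Annals of Mathematical Statistics* 30: 102–119.

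Bechhofer, R. E., Kiefer, J., and Sobel, M. (1968). *Sequential Identification and Ranking Procedures*, University of Chicago Press.

Beiglböck, M., Nutz, M., and Stebegg, F. (2019). Fine Properties of the Optimal Skorokhod Embedding Problem, arXiv:1903.03887.

Derman, C. and Strauch, R. E. (1966). A Note on Memoryless Rules for Controlling Sequential Control Processes, *Annals of Mathematical Statistics* 37: 276–278.

Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Elimination of Randomization in Certain Statistical Decision Procedures and Zero-Sum Two-Person Games, *Annals of Mathematical Statistics* 22: 1–21.

Esary, J. D., Proschan, F., and Walkup, D. W. (1967). Association of Random Variables, with Applications, *Annals of Mathematical Statistics* 38: 1466–1474.

Feinberg, E. A. and Piunovskiy, A. B. (2002). Nonatomic Total Rewards Markov Decision Processes with Multiple Criteria, *Journal of Mathematical Analysis and Applications* 273: 93–111.

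Horiguchi, M. (2001). Markov Decision Processes with a Stopping Time Constraint, *Mathematical Methods of Operations Research* 53: 279–295.

Kennedy, D. P. (1982). On a Constrained Optimal Stopping Problem, *Journal of Applied Probability* 19: 631–641.

Lorden, G. (1977). Nearly-Optimal Sequential Tests for Finitely Many Parameter Values, *Annals of Statistics* 5: 1–21.

Marshall, A. W., Olkin, I., and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd edition, Springer.

Ramey, J. T. and Alam, K. (1979). A Sequential Procedure for Selecting the Most Probable Multinomial Event, *Biometrika* 66: 171–173.

Tollefson, E., Goldsman, D., Kleywegt, A., and Tovey, C. (2014). Optimal Selection of the Most Probable Multinomial Alternative, *Sequential Analysis* 33: 491–508.
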